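# Exponential Worst-Case Size of Linearly Constrained Robust MPC for Interval Matrix Models, at Every Level of Conservatism

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether robust Model Predictive Control (MPC) for linear systems with interval matrix uncertainty can be kept small by accepting bounded conservatism. A scheme must be safe for the given intervals. It need only be feasible at the states that feedback can steer to the origin when the intervals are $\kappa$ times wider and the parameters vary in time. For every $\kappa\ge1$ and every even $p\ge4$, a box-constrained plant with $p$ uncertain entries is constructed on which any such linearly constrained scheme needs $2^{\Omega(p)}$ inequalities. The bound is independent of $\kappa$, allows unlimited offline computation and uses no complexity assumption. The plant depends on $\kappa$, has $O(p^2)$ states, and is steered over a horizon $\kappa^3\,\mathrm{poly}(p)$. A superpolynomial worst-case bound holds for semidefinite formulations, even if the required domain is also scaled down by any constant. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no deterministic controller with polynomial online time and storage achieves the guarantee on all box-constrained plants. Finally, it is NP-hard to distinguish a robust stabilizability margin of at most one from an infinite one.

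## 1 Introduction

Robust MPC enforces state and input constraints for all models in an uncertainty set. Min-max formulations over feedback policies do this without conservatism, but their size grows exponentially [1, 2]. Most research on parametric uncertainty has therefore given up part of the feasible domain in exchange for a smaller online problem.

Classical schemes use ellipsoidal invariant sets [3] or polytopic tubes [4, 5]. Later ones optimize time-varying feedback gains [6, 7], with constraints indexed by the vertices of the uncertainty set. An interval matrix with $p$ uncertain entries has $2^p$ vertices. Quartullo, Garulli and Leomanni [8] remove this dependence by bounding the uncertain impulse response offline. In their examples, the feasible domain is essentially that of [7], and in one case it equals the maximal robust control invariant set. This raises the question of whether some vertex-free scheme has a comparable guarantee on every interval plant.

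The NP-hardness of exact robustness problems [9, 10, 11] does not settle the question, since a bounded loss in the uncertainty radius can restore tractability. The matrix cube theorem [12], for instance, replaces the $2^p$ vertex conditions for quadratic stability by a small semidefinite program at the price of a factor $\pi/2$. Two earlier results point the other way. Fu [13] proved that the real structured singular value cannot be approximated in polynomial time within any factor, unless P = NP. This concerns constant parameters in a fixed loop. Blanchini and Megretski [14] showed that nonlinear feedback can stabilize an oscillator with a time-varying input matrix when linear feedback cannot. This concerns one class of controllers, and gives no bound on the size of an MPC problem.

In this paper, it is shown that no loss in the uncertainty radius, however large, removes the exponential cost in the worst case. The proof constructs banks of oscillators with a saturation property. Against arbitrarily wide and arbitrarily fast parameter variations, feedback can do almost as well on them as a controller that is told which vertex of the original intervals is active. Widening the intervals then leaves the combinatorial structure of the feasible domain intact, and lower bounds on extended formulations [15–19] can be applied. Those bounds are used as published. The saturation property and its consequences are the new part.

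The results, all of which are worst-case statements, are:

1. A bound $2^{\Omega(p)}$ on the size of linearly constrained schemes, uniform in the inflation factor. If safety against time-varying parameters is required, two uncertain entries give a bound $2^{\Omega(\sqrt n)}$ with $n$ states.
2. Bounds for linear and semidefinite formulations that survive any constant scaling of the domain.
3. A conditional bound on the online complexity of arbitrary deterministic controllers.
4. Inapproximability, unless P = NP, of the margin achievable by nonlinear state feedback.

Section 2 collects notation and known tools, and Section 3 defines conservatism. Section 4 contains the construction and the theorems. Section 5 relates them to existing schemes, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Notation and preliminaries

### 2.1 Notation and set operations

For $\Delta\ge0$, the interval matrix $C\oplus[\![\Delta]\!]$ is the set of all $M$ with $|M-C|\le\Delta$ entrywise. A vector in $\mathbb C^d$ counts as $2d$ real variables. Its norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are computed from the moduli of its entries. The transpose $z^T$ involves no conjugation, $\mathrm i$ is the imaginary unit, and $\mathbf 1$ is the vector of ones.

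### 2.2 Set descriptions

**Definition 1.** A *linear description* of a set is a representation as a finite union of projections of polyhedra. Its size is the number of pieces plus the total number of inequalities. In a *semidefinite description*, each piece is the projection of a set defined by a linear matrix inequality. Its size is the number of pieces plus the sum of the matrix orders. Affine equations and auxiliary variables are not counted.

The nonnegative rank of a matrix $S$ is the least $q$ such that $S_{ij}=\langle U_i,V_j\rangle$ with $U_i,V_j\in\mathbb R^q_+$. The semidefinite rank is defined in the same way with positive semidefinite $q\times q$ matrices. The next fact is the factorization argument of [15, 16].

**Proposition 1.** *Let $x_j\in\mathcal D$, and let $\psi_i$ be affine functions that are nonnegative on $\mathcal D$. The size of any linear (semidefinite) description of $\mathcal D$ is at least the nonnegative (semidefinite) rank of $(\psi_i(x_j))_{ij}$.*

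*Proof.* Consider one piece, with slack vector or slack matrix $S(x,y)$. By duality, $\psi_i(x)=c_i+\langle Y_i,S(x,y)\rangle$ at all feasible $(x,y)$, where $c_i\ge0$ and $Y_i$ is nonnegative or positive semidefinite. In the semidefinite case, one first passes to the smallest face of the cone containing all feasible slacks, where Slater's condition holds. This factors the columns whose points lie in that piece. A direct sum over the pieces completes the proof. ∎

The following bounds are known.

**Proposition 2.**

*(a)* [17] *The matrix $\big(1+(1-a^Ta')^2\big)_{a,a'\in\{0,1\}^r}$ has nonnegative rank $2^{\Omega(r)}$.*

*(b)* [18–21] *Fix $\nu\in(0,1/2)$. Let $\Phi_k$ be the set of functions $\phi(\sigma)=\sum_{|Q|=3}\phi_Q\prod_{j\in Q}\sigma_j$ on $\{\pm1\}^k$ with $\sum_Q|\phi_Q|\le1$ and $\max_\sigma|\phi(\sigma)|\le\nu$. The matrix $\big(\tfrac12-\phi(\sigma)\big)_{\sigma,\phi}$ has nonnegative rank $2^{k^{\Omega(1)}}$ and semidefinite rank superpolynomial in $k$.*

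Part (b) is the matrix form of the statement that small relaxations cannot certify the upper bound $3/4$ on all Max-3XOR instances of value at most $(1+\nu)/2$. It combines the degree bounds of [20, 21] with the lifting theorems of [18] for linear programs and [19] for semidefinite programs.

## 3 Problem Formulation

Consider the constrained system

$$x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathcal X\subset\mathbb R^n,\quad u(t)\in\mathcal U\subset\mathbb R^m,\tag{1}$$

and the interval matrices $\mathcal I(\kappa)=[\hat A\ \ \hat B]\oplus[\![\kappa\Delta]\!]$. The true model lies in $\mathcal I(1)$. The number of nonzero entries of $\Delta$ is the number of uncertain entries. Three sets of initial states are relevant:

- $\mathcal F$ contains the states from which, for each *constant and known* model in $\mathcal I(1)$, some input sequence satisfies the constraints forever.
- $\mathcal C$ is the maximal robust control invariant set for models varying in time within $\mathcal I(1)$.
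- $\mathcal R_N(\kappa)$ contains the states that some causal state feedback steers to the origin in $N$ steps, within the constraints, for all *time-varying* models in $\mathcal I(\kappa)$.

For $\kappa\ge1$, one has $\mathcal R_N(\kappa)\subseteq\mathcal C\subseteq\mathcal F$.

The feasible domain $\mathcal D$ of an MPC scheme is the set of states at which its first optimization problem is feasible. If initial feasibility guarantees robust constraint satisfaction, then $\mathcal D\subseteq\mathcal F$. This is true even for schemes that identify a constant model online.

**Definition 2.** A scheme has *conservatism at most $\kappa$ at horizon $N$* if

$$\mathcal R_N(\kappa)\subseteq\mathcal D\subseteq\mathcal F.\tag{2}$$

The scheme may use any cost, prediction horizon, terminal set and offline computation. A linear or quadratic program with constraints jointly affine in the state and the decision variables gives a linear description of $\mathcal D$. A variable-horizon problem gives one piece per horizon length. The aim is to bound the size of all descriptions of all sets satisfying (2).

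The hard constrained plants will satisfy the usual design assumptions in a strong form.

**Definition 3.** A plant is *regular* if:

- $A$ is known, and $\mathcal X$, $\mathcal U$ are bounded boxes with the origin in their interiors;
- there is a gain $K$ for which $A+BK$ is the same nilpotent matrix for all values of the uncertain entries;
- some cube $\mathcal X_f\subseteq\mathcal X$ of positive radius, centered at the origin, is invariant for this matrix and satisfies $K\mathcal X_f\subseteq\mathcal U$.

Regular plants satisfy Assumptions 1 and 2 of [8] for every $\kappa$.

## 4 Lower Bounds for Robust MPC with Interval Matrices

The idea is to encode a static problem with $2^r$ known scenarios into a plant whose domain is insensitive to the width of the intervals.

The static data are pairs $g_j^{+},g_j^{-}\in[-1,1]^d$, $j=1,\dots,r$, and a subspace $\mathcal E\subseteq\mathbb C^d$ spanned by real vectors. Let $E$ be the orthogonal projector onto $\mathcal E$, which is a real matrix. A *selection* $s\in\{\pm1\}^r$ picks the vector $g_j^{s_j}$ from each pair.

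For $H\ge1$, let $\mathcal P_H$ be the set of $\chi\in\mathbb C^d$ with $\|\chi\|_\infty\le H$ such that, for every selection $s$,

$$\Big\|\chi+\sum_jc_jg_j^{s_j}+e\Big\|_\infty\le1\quad\text{for some }e\in\mathcal E\text{ and }c_j\in\mathbb C,\ |c_j|\le H.\tag{3}$$

Define also

$$\mathcal Z=\{z\in\mathbb R^d:\ \|z\|_1\le1,\ Ez=0,\ (z^Tg_j^+)(z^Tg_j^-)=0\ \ \forall j\}.$$

Each pair gives two uncertain input directions,

$$b_{j1}(\theta)=\tfrac{1+\theta}2g_j^++\tfrac{1-\theta}2g_j^-,\qquad b_{j2}(\theta)=\tfrac{1+\theta}2g_j^++\mathrm i\,\tfrac{1-\theta}2g_j^-.\tag{4}$$

For $\theta\in\mathbb R^{2r}$, let $G(\theta)=G_0+G_1\operatorname{diag}(\theta)$ have the columns $b_l(\theta_l)$. The plant is

$$\xi(t+1)=\lambda\big[\xi(t)+G(\theta(t))u(t)+Ew(t)\big]+\epsilon v(t),\qquad\lambda=(1+\epsilon)\zeta,\tag{5}$$

with $|\zeta|=1$ and inputs $u\in\mathbb R^{2r}$, $w\in\mathbb C^d$, $v\in\mathbb C^d$.

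To put (5) in interval form, take the state $x=(\tilde\xi,y)\in\mathbb C^d\times\mathbb R^{2r}$, define $\xi=\tilde\xi+\lambda G_1y$, and set

$$\tilde\xi(t+1)=\lambda\big[\xi(t)+G_0u(t)+Ew(t)\big]+\epsilon v(t),\qquad y(t+1)=\operatorname{diag}(\theta(t))\,u(t).\tag{6}$$

Then $\xi$ obeys (5). The only uncertain entries are the $2r$ entries $\theta_l$ of the input matrix, and $\mathcal I(\kappa)$ corresponds to $|\theta_l|\le\kappa$.

The constraints depend on an accuracy $\delta$ and a bound $R$:

- The input $u$ satisfies $\|u\|_\infty\le1$.
- All real coordinates of $x$ and $w$ are bounded by $R$ in absolute value.
- Each $v_i$ lies in a centrally symmetric polygon between the discs of radii $1$ and $1+\delta$.

The polygon can be chosen as the linear image of a cube of dimension $O(\delta^{-1/2})$, whose coordinates are taken as the actual inputs. Thus all constraints are symmetric boxes. The linear feedback $u=0$, $w=0$, $v=-\lambda\xi/\epsilon$ gives $x(t+1)=0$, so the plant is regular.

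The saturation property is the following.

**Proposition 3.** *Let $\kappa,H\ge1$ and $\delta\in(0,1/4)$. There are $\zeta$, $\epsilon\in(0,1)$, $R$ and $N\le\kappa^3\,\mathrm{poly}(d,r,H,1/\delta)$ such that:*

*(i) $((1-3\delta)\chi,0)\in\mathcal R_N(\kappa)$ for every $\chi\in\mathcal P_H$;*

*(ii) $|z^T\xi|\le1+\delta$ for every $x\in\mathcal F$ and every $z\in\mathcal Z$.*

*Proof.* (i) Take $\omega$ and $J$ from Lemma 1 in the Appendix. Let $\zeta=e^{\mathrm i\omega/r}$ and $M=r\lceil\pi/\omega\rceil$. Any $M$ consecutive times contain $\lceil\pi/\omega\rceil$ members of each residue class modulo $r$, and their phases are spaced by $\omega$. One of them is within $\omega$ of any given phase modulo $\pi$, so condition (S) of the lemma holds. Set

$$T=JM,\qquad\epsilon=\frac{\delta}{2(T+1)},\qquad R=H+8r\kappa(T+1).$$

Then $(1+\epsilon)^{T+1}\le1+\delta$.

For $t<T$, take $v=w=0$ and apply the input of Lemma 1 multiplied by $(1-3\delta)(1+\epsilon)^t\le1$. This gives $\xi(t)=(1-3\delta)\lambda^t\chi(t)$, where $\chi(t)$ is the trajectory in the lemma. At time $T$, take $u=v=0$ and use $w$ to add the best element of $\mathcal E$. Hence $y(T+1)=0$ and

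$$\|\xi(T+1)\|_\infty\le(1-3\delta)(1+\delta)^2\le1-\delta.$$

Up to this time, $\|\xi\|_\infty\le H+4r\kappa T$ and $\|y\|_\infty\le\kappa$. It follows that $x$ and $w$ respect the bound $R$.

From then on, take $u=w=0$ and direct $v_i$ against $\lambda\xi_i$, with modulus $\min\{1,|\lambda\xi_i|/\epsilon\}$. This yields

$$1-|\xi_i(t+1)|=\min\{1,(1+\epsilon)(1-|\xi_i(t)|)\}.$$

The origin is reached within $\lceil\ln(1/\delta)/\ln(1+\epsilon)\rceil$ further steps. Since $J\le\kappa^2\,\mathrm{poly}(d,r,H,1/\delta)$ and $M\le\kappa\,\mathrm{poly}(r,H,1/\delta)$, the bound on $N$ follows.

(ii) Choose a selection with $z^Tg_j^{s_j}=0$ for all $j$, and take the constant model $\theta_{j1}=\theta_{j2}=s_j$. By (4), $z^TG(\theta)=0$. Every admissible input therefore gives

$$|z^T\xi(t+1)|-(1+\delta)\ \ge\ (1+\epsilon)\big(|z^T\xi(t)|-(1+\delta)\big).\tag{7}$$

If $|z^T\xi(0)|>1+\delta$, the state diverges and leaves $\mathcal X$. ∎

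**Remark 1.** Informally, an uncertain input does no first-order harm when its uncertain direction is tangent to a level set of the value function. The rotation produces such an alignment, with accuracy $1/\kappa$, once in $O(\kappa)$ steps. Each alignment permits progress of order $1/\kappa^2$, which explains the factor $\kappa^3$. The use of a rotation comes from the example in [14], and the second-order effect of tangential moves also drives the game in [22]. Here, the two columns (4) together turn this effect into a binary choice between $g_j^+$ and $g_j^-$.

The main result can now be stated.

**Theorem 1.** *Let $p\ge4$ be even and let $\kappa\ge1$.*

*(i) There are a regular plant with symmetric boxes, $p$ uncertain entries, $n=O(p^2)$ and $m=O(p^3)$, and a horizon $N\le\kappa^3\,\mathrm{poly}(p)$, such that every linear description of every set $\mathcal D$ satisfying (2) has size $2^{\Omega(p)}$.*

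*(ii) The same holds for a plant with only two uncertain entries, if $\mathcal F$ is replaced by $\mathcal C$ in (2).*

*All implied constants are independent of $\kappa$.*

*Proof.* See Appendix A.2. ∎

The next theorem also allows a loss in the size of the domain, and covers semidefinite constraints.

**Theorem 2.** *Fix $\alpha\ge1$. For all $k\ge3$ and $\kappa\ge1$, there are a regular plant with symmetric boxes and $n,m=O(k^5)$, and a horizon $N\le\kappa^3\,\mathrm{poly}(k)$, with the following property. If*

$$\alpha^{-1}\mathcal R_N(\kappa)\subseteq\mathcal D\subseteq\mathcal F,$$

*then linear descriptions of $\mathcal D$ have size $2^{k^{\Omega(1)}}$, and semidefinite descriptions have size superpolynomial in $k$. The implied constants and the size bounds may depend on $\alpha$, but not on $\kappa$.*

*Proof.* See Appendix A.3. ∎

Theorems 1 and 2 concern the domain that a scheme certifies. A controller might instead be safe without certifying it. The next result shows that its first input can already be hard to compute.

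**Theorem 3.** *Fix $\kappa\ge1$. There are regular plants $\Sigma_r$, $r\ge2$, with nonsymmetric state boxes, whose dimensions and horizons $N$ are polynomial in $r$, for which the following holds. Suppose that, for each $r$, a deterministic controller satisfies the constraints of $\Sigma_r$ from every state in $\mathcal R_N(\kappa)$, for every constant model in $\mathcal I(1)$. Suppose that it computes its first input at rational states in polynomial time, using $\mathrm{poly}(r)$ arbitrary precomputed bits. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* See Appendix A.4. ∎

Finally, drop the constraints. The *stabilizability margin* $\kappa^*$ is the supremum of the $\kappa$ for which some causal state feedback gives $\|x(t)\|\le C\mu^t\|x(0)\|$, with $\mu<1$, uniformly over time-varying models in $\mathcal I(\kappa)$. It is zero if there is no such $\kappa$.

**Theorem 4.** *For rational interval plants with known $A$, it is NP-hard to distinguish the following cases:*

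*(i) some constant model in $\mathcal I(1)$ is not stabilizable, so that $\kappa^*\le1$;*

*(ii) $\kappa^*=\infty$.*

*Hence, unless P = NP, no polynomial-time algorithm approximates $\kappa^*$ within any finite factor.*

*Proof.* See Appendix A.5. ∎

## 5 Consequences for existing schemes

### 5.1 Conservatism of small formulations

Consider any safe scheme whose linear description at horizon $N$ has size polynomial in $n$, $m$ and $N$. Apply Theorem 1(i) with $\kappa=2^{cp}$, where $c>0$ is small relative to the degree of that polynomial. For large $p$, the scheme is too small to satisfy (2). Its worst-case conservatism therefore exceeds $2^{cp}$, which on these plants is at least $N^{1/3-o(1)}$.

This applies to the scheme of [8], for every gain $K$ and every terminal set with polynomially many facets. It also applies to any refinement of its offline bounds. By contrast, a single known model has an exact description of size $O((n+m)N)$.

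### 5.2 Vertex enumeration

The plant of Theorem 1(ii) has only four vertex models. Enumerating them at each stage of a tube, or of an affine policy, gives a problem of polynomial size if the cross-sections and the terminal set have polynomial complexity. Hence this kind of enumeration does not give bounded conservatism either, for schemes that are safe against time-varying models.

## 6 Conclusions

For general interval plants, accepting a larger inflation factor does not remove the exponential worst-case size of linearly constrained robust MPC. Related obstructions hold for semidefinite formulations and, under standard complexity assumptions, for the control law and the stabilizability margin.

The hard plants have many oscillatory modes close to or on the unit circle, and their horizons grow with $\kappa$. The results are thus compatible with the good performance reported in [8]. They show that a guarantee for a small scheme must either deteriorate with the horizon or restrict the class of plants. The polynomial factors have not been optimized, and the exponent in $\kappa^3$ is not claimed to be the best possible.

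## A Appendix

### A.1 Auxiliary lemmas

**Lemma 1.** *Let $\kappa,H\ge1$ and $\delta\in(0,1]$, and set*

$$\eta=\Big(\frac{\delta}{2Hr}\Big)^2,\qquad\omega=\frac{\eta}{6\kappa},\qquad J=\Big\lceil\frac{9dH\kappa^2}{\eta^2}\Big\rceil.$$

*Assume that $\zeta$, with $|\zeta|=1$, and the integer $M$ satisfy:*

*(S) For each $j$ and each $\gamma\in\mathbb C$ with $|\gamma|\le1$, any $M$ consecutive integers include a $t\equiv j\pmod r$ with $|\mathrm{Re}(\zeta^{-t}\gamma)|\le\omega$.*

*Let $T=JM$ and consider*

$$\chi(t+1)=\chi(t)+\zeta^{-t}G(\theta(t))u(t),\qquad\chi(0)\in\mathcal P_H.$$

*There is a policy with $\|u(t)\|_\infty\le1$ that guarantees*

$$\min_{e\in\mathcal E}\|\chi(T)+e\|_\infty\le1+\delta\tag{8}$$

*for all sequences with $\|\theta(t)\|_\infty\le\kappa$. It depends only on $\chi(0)$ and the past products $\operatorname{diag}(\theta)u$, and it uses the inputs of pair $j$ only at times $t\equiv j\pmod r$.*

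*Proof.*

*Reduction to vertices.* It suffices to treat $\theta_l(t)=\pm\kappa$ with the past parameters revealed. Given a policy for this case, apply its expectation over independent random parameters in $\{\pm\kappa\}$ whose means are the actual past values. A past value is recovered from $\theta_lu_l$ if $u_l\ne0$. Otherwise it has had no effect and is replaced by zero. The current random parameter is independent of the current random input, so the actual state is the expected state. The left side of (8) is convex, and the bound carries over.

*Dual problem.* The left side of (8) equals $\max_{z\in\mathcal B}\mathrm{Re}\,z^T\chi(T)$, where

$$\mathcal B=\{z\in\mathbb C^d:\|z\|_1\le1,\ Ez=0\}.$$

Let $V\ge0$ be its min-max value on the finite scenario tree. The admissible policies form a compact convex set, and $\chi(T)$ is affine in the policy. By the minimax theorem, there are a probability distribution on the scenarios and a function $Z$ of the scenario, with values in $\mathcal B$, such that

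$$V=\min_u\mathbb E\,\mathrm{Re}\,Z^T\chi(T).$$

Let $\mathbb E_t$ denote expectation given $\theta(0),\dots,\theta(t-1)$, and put $Z_t=\mathbb E_tZ\in\mathcal B$. Minimizing separately at each node gives

$$V=\mathrm{Re}\,Z_0^T\chi(0)-\sum_{t,l}\mathbb E|\rho_{t,l}|,\qquad\rho_{t,l}=\mathbb E_t\,\mathrm{Re}\big(\zeta^{-t}Z^Tb_l(\theta_l(t))\big),\tag{9}$$

where the sum is over the inputs $l$ allowed at time $t$. Since $V\ge0$,

$$\sum_{t,l}\mathbb E|\rho_{t,l}|\le H.\tag{10}$$

*Estimate on one block.* Write $z^Tb_l(\theta)=\beta_l(z)+\theta\gamma_l(z)$. Both linear forms are bounded in modulus by $\|z\|_1$. Define

$$q_l(z)=\mathrm{Im}\big(\overline{\beta_l(z)}\,\gamma_l(z)\big).$$

Fix $l$ and $t_0\in\{0,M,\dots,(J-1)M\}$. By (S), there is a time $t^*\in[t_0,t_0+M)$ at which input $l$ is allowed and

$$|\mathrm{Re}(\zeta^{-t^*}\gamma_l(Z_{t_0}))|\le\omega.\tag{11}$$

Take the first such time, which is known at $t_0$. Since $\theta_l(t^*)$ is known at $t_0+M$,

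$$\mathbb E_{t_0}\rho_{t^*,l}=\mathrm{Re}\big(\zeta^{-t^*}\beta_l(Z_{t_0})\big)+\mathbb E_{t_0}\Big[\theta_l(t^*)\,\mathrm{Re}\big(\zeta^{-t^*}\gamma_l(Z_{t_0+M})\big)\Big].$$

By (11), the last term has modulus at most $\kappa\omega+\kappa\,\mathbb E_{t_0}\|Z_{t_0+M}-Z_{t_0}\|_1$.

For $|\beta|,|\gamma|\le1$, one has $|\mathrm{Im}(\bar\beta\gamma)|\le|\mathrm{Re}\,\beta|+|\mathrm{Re}\,\gamma|$. The left side is unchanged when both numbers are multiplied by $\zeta^{-t^*}$. Therefore

$$\mathbb E|q_l(Z_{t_0})|\le\mathbb E|\rho_{t^*,l}|+2\kappa\omega+\kappa\,\mathbb E\|Z_{t_0+M}-Z_{t_0}\|_1.\tag{12}$$

*Averaging over blocks.* Martingale increments are orthogonal, so

$$\sum_{t_0}\mathbb E\|Z_{t_0+M}-Z_{t_0}\|_2^2\le\mathbb E\|Z\|_2^2\le1.$$

Let $W=Z_{t_0}$, with $t_0$ chosen uniformly and independently among the $J$ blocks. Then $W\in\mathcal B$ and $\mathbb EW=Z_0$. By (10), (12) and the Cauchy–Schwarz inequality,

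$$\mathbb E|q_l(W)|\le\frac HJ+2\kappa\omega+\kappa\sqrt{\frac dJ}\le\eta\qquad\text{for every }l.\tag{13}$$

*Rounding to a selection.* Put $m_j^\pm=W^Tg_j^\pm$. From (4),

$$q_{j1}(W)=-\tfrac12\mathrm{Im}\big(\overline{m_j^+}m_j^-\big),\qquad q_{j2}(W)=-\tfrac12\mathrm{Re}\big(\overline{m_j^+}m_j^-\big).$$

Thus (13) gives $\mathbb E|m_j^+m_j^-|\le4\eta$. For each value of $W$, choose $s_j$ so that $|m_j^{s_j}|\le|m_j^+m_j^-|^{1/2}$. Applying (3) to this selection yields

$$\mathrm{Re}\,W^T\chi(0)\le1+H\sum_j|m_j^+m_j^-|^{1/2}.$$

Taking expectations and using (9), one obtains $V\le1+2Hr\sqrt\eta=1+\delta$. ∎

The static data used below have a common form. Take $L$ subsets $Q$ of $\{1,\dots,k\}$. The coordinates of $\mathbb R^d$ are the *cells* $(Q,\tau)$ with $\tau\in\{\pm1\}^Q$, and the cells with the same $Q$ form a *table*. The space $\mathcal E$ consists of the vectors that take a constant value $e_Q$ on each table, with $\sum_Qe_Q=0$.

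For $\sigma\in\{\pm1\}^k$, let $z_\sigma$ equal $1/L$ on the cells that agree with $\sigma$, and zero elsewhere. Then $\|z_\sigma\|_1=1$, $Ez_\sigma=0$ and

$$z_\sigma^Tf=\frac1L\sum_Qf(Q,\sigma|_Q).$$

Two cells *conflict* if they give different values to a common variable, as in the classical reduction from satisfiability to the clique problem [23].

**Lemma 2.** *In both cases below, $z_\sigma\in\mathcal Z$ for all $\sigma$.*

*(a) Let $Q$ range over the two-element subsets, and let $r=k$. Let $g_j^\pm$ be the indicator of the cells that give variable $j$ the value $\mp1$. If $f\in\mathbb R^d$, $\|f\|_\infty\le1$ and $z_\sigma^Tf\le0$ for all $\sigma$, then $\mathbf 1+f/5\in\mathcal P_2$.*

*(b) Take one pair for every two conflicting cells, consisting of their unit vectors. If $\|f\|_\infty\le H/3$ and $|z_\sigma^Tf|\le1$ for all $\sigma$, then $f\in\mathcal P_H$.*

*Proof.* Given $\sigma$, define $e\in\mathcal E$ by $e_Q=z_\sigma^Tf-f(Q,\sigma|_Q)$. Then $f+e$ equals $z_\sigma^Tf$ on all cells that agree with $\sigma$, and $\|f+e\|_\infty\le3\|f\|_\infty$.

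(a) One has $z_\sigma^Tg_j^{\sigma_j}=0$, so $z_\sigma\in\mathcal Z$. Given a selection $s$, take $\sigma=s$ and consider

$$\mathbf 1+\tfrac15(f+e)-\tfrac35\sum_jg_j^{s_j}.$$

On the cells that agree with $\sigma$, its entries lie in $[4/5,1]$. From every other cell, $3/5$ is subtracted once or twice, so the entry lies in $[-4/5,1]$.

(b) Of two conflicting cells, at least one disagrees with $\sigma$. Hence $z_\sigma\in\mathcal Z$. Given a selection, the cells that are never selected are pairwise free of conflict, so they all agree with some $\sigma$. Every cell that disagrees with this $\sigma$ has been selected. Its entry in $f+e$ can thus be cancelled with a coefficient of modulus at most $H$. The remaining entries equal $z_\sigma^Tf$. ∎

### A.2 Proof of Theorem 1

**Part (i).** Use the data of Lemma 2(a) with $r=p/2$, $L=\binom r2$ and $d=4L$. Apply Proposition 3 with $H=2$ and $\delta=1/(60L+3)$. The dimensions and the horizon are as stated.

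Let $a\in\{0,1\}^r$ and $a'=(\mathbf 1+\sigma)/2$, and put $c_i=a_ia_i'$. Then

$$(1-a^Ta')^2=\sum_{i<j}\Big[\frac1L-\frac{c_i+c_j}{r-1}+2c_ic_j\Big].$$

For fixed $a$, each bracket depends only on $\sigma_i,\sigma_j$ and has modulus at most $3$. Define $f_a$ on the table $\{i,j\}$ as $-1/3$ times this bracket. Then

$$\|f_a\|_\infty\le1,\qquad z_\sigma^Tf_a=-\frac{(1-a^Ta')^2}{3L}\le0.$$

By Lemma 2(a) and Proposition 3(i), the set $\mathcal D$ contains the points $x_a=((1-3\delta)(\mathbf 1+f_a/5),0)$. By Proposition 3(ii), the affine functions $\psi_\sigma(x)=1+\delta-\mathrm{Re}\,z_\sigma^T\xi$ are nonnegative on $\mathcal D$. The choice of $\delta$ gives

$$\psi_\sigma(x_a)=4\delta+\frac{1-3\delta}{15L}(1-a^Ta')^2=4\delta\big(1+(1-a^Ta')^2\big).\tag{14}$$

This matrix does not depend on $\kappa$. Propositions 1 and 2(a) give the bound.

**Part (ii).** Read the variable indices modulo $r$. A cyclic shift of the variables induces a permutation matrix $\Pi$ on the cells, with $\Pi\mathcal E=\mathcal E$ and $\Pi^{-t}g_r^\pm=g_t^\pm$. Replace (5) by

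$$\xi(t+1)=\lambda\Pi\big[\xi(t)+b_{r1}(\theta_1)u_1+b_{r2}(\theta_2)u_2+Ew\big]+\epsilon v.$$

The construction (6), with $\lambda\Pi$ in place of $\lambda$, gives a regular plant with two uncertain entries.

In the coordinates $(\lambda\Pi)^{-t}\xi(t)$, the two inputs act at time $t$ as those of pair $t$. This is the schedule used in Lemma 1. Since $\Pi$ preserves $\mathcal E$ and $\|\cdot\|_\infty$, the proof of Proposition 3(i) applies, with $v$ directed against $\lambda\Pi\xi$ in the last phase.

Given $\sigma$, take $\theta_1(t)=\theta_2(t)=\sigma_t$. Then (7) holds for the quantity $(\Pi^tz_\sigma)^T\xi(t)$, so $\psi_\sigma\ge0$ on $\mathcal C$. The matrix (14) is unchanged. ∎

### A.3 Proof of Theorem 2

Use the data of Lemma 2(b), with $Q$ ranging over the $L=\binom k3$ triples. Conflicting cells share a variable, so $r=O(k^5)$. Set

$$\delta=\frac1{10},\qquad\nu=\frac7{22\alpha},\qquad H=\frac{3L}\nu,$$

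and apply Proposition 3.

For $\phi\in\Phi_k$, define $f_\phi(Q,\tau)=(L/\nu)\,\phi_Q\prod_{j\in Q}\tau_j$. Then $\|f_\phi\|_\infty\le H/3$ and $z_\sigma^Tf_\phi=\phi(\sigma)/\nu\in[-1,1]$, so $f_\phi\in\mathcal P_H$. It follows that $\mathcal D$ contains $x_\phi=(\frac7{10\alpha}f_\phi,0)$.

The functions $\psi_\sigma(x)=\frac{11}{10}-\mathrm{Re}\,z_\sigma^T\xi$ are nonnegative on $\mathcal D$, and

$$\psi_\sigma(x_\phi)=\tfrac{11}5\big(\tfrac12-\phi(\sigma)\big).$$

Propositions 1 and 2(b) give both bounds. ∎

### A.4 Proof of Theorem 3

*The plant.* Take the data of Lemma 2(a), and apply Proposition 3 with $H=2$ and $\delta=1/(100r^4)$. Define $\ell\in\mathbb R^d$ by $\ell(\{1,2\},\tau)=\tau_1$, with zeros in all other tables. Then $z_\sigma^T\ell=\sigma_1/L$.

Add the term $u_0\ell$ inside the brackets of (5) and (6), where $|u_0|\le1$. Add also three states, with

$$h_0(t+1)=0,\qquad h_\pm(t+1)=\pm u_0(t)-h_0(t),\qquad|h_0|\le1,\quad-2\le h_\pm\le\epsilon\delta.$$

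The plant remains regular, with $u_0=0$ in the linear feedback.

If $h_0(0)=1$, then $u_0(0)$ is free in $[-1,1]$, whereas the constraints force $|u_0(t)|\le\epsilon\delta$ for $t\ge1$. Under the constant model associated with $\sigma$, inequality (7) therefore holds for $t\ge1$ with $1+3\delta$ in place of $1+\delta$. Safety requires $|z_\sigma^T\xi(1)|\le1+3\delta$. Since the first input cannot depend on the model, it must satisfy

$$\big|z_\sigma^T(\xi(0)+u_0(0)\ell)\big|\le1+3\delta\qquad\text{for all }\sigma.\tag{15}$$

*The first input reveals one bit.* Take a graph on $r$ vertices with maximum cut value $c^*$, and let $F(\sigma)=2(\mathrm{cut}(\sigma)-c^*)+1$. Some variables may have been replaced by fixed values that extend to a maximum cut. Relabel so that $\sigma_1$ is a free variable. The function $F$ takes odd integer values and has maximum $1$.

Write $F=\sum_QF_Q$, where $F_Q$ depends only on the two variables in $Q$ and $|F_Q|\le2r^2$. Put $f(Q,\cdot)=F_Q/(4r^2)$, and consider the rational initial state

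$$\xi(0)=(1-3\delta)(\mathbf 1+f/5),\qquad h_0(0)=1,\qquad y(0)=0,\quad h_\pm(0)=0.$$

Suppose that all maximizers of $F$ have $\sigma_1=\varsigma$. Then $F(\sigma)-\varsigma\sigma_1\le0$ for all $\sigma$. The input $u_0(0)=-\varsigma(1-3\delta)/(20r^2)$ replaces $f$ by $f-\varsigma\ell/(4r^2)$, to which Lemma 2(a) applies. By Proposition 3(i), the initial state is in $\mathcal R_N(\kappa)$.

The given controller must therefore satisfy (15). Evaluating it at a maximizer gives

$$\frac{\varsigma\,u_0(0)}L\le6\delta-\frac{1-3\delta}{20r^2L}<0.$$

Thus $\varsigma=-\operatorname{sign}u_0(0)$.

*Self-reduction.* The remaining step follows Selman [24]. Run the controller within its time bound, and fix $\sigma_1=1$ if it returns $u_0(0)<0$ and $\sigma_1=-1$ otherwise. If only one value extends to a maximum cut, this rule finds it. If both do, either choice is correct. After $r$ calls, a maximum cut is obtained.

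Since $c^*$ is unknown, run the procedure for every candidate in $\{0,\dots,L\}$ and keep the best cut. This solves Max-Cut in polynomial time with polynomial advice. ∎

### A.5 Proof of Theorem 4

Given a 3-SAT formula, form one table per clause and keep only the cells that satisfy that clause. Use the pairs of Lemma 2(b) and the corresponding space $\mathcal E$. Consider (6) without constraints, with $\epsilon=0$ and $\zeta=(3+4\mathrm i)/5$. This rational plant is computable in polynomial time.

**Case 1 (the formula is satisfiable).** If $\sigma$ satisfies it, then $0\ne z_\sigma\in\mathcal Z$. For the constant model in the proof of Proposition 3(ii), one has $z_\sigma^T\xi(t+1)=\zeta z_\sigma^T\xi(t)$ for all inputs. That model is not stabilizable.

**Case 2 (the formula is unsatisfiable).** Fix a selection, and let $z$ annihilate $\mathcal E$ and all selected vectors. The support of $z$ has no conflicts, so it contains at most one cell per table. All tables of $z$ have the same sum. If $z\ne0$, its support therefore meets every table and defines a satisfying assignment, which is impossible.

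Hence, for every selection, the selected vectors and $\mathcal E$ span $\mathbb C^d$. There are finitely many selections, so $\{\|\chi\|_\infty\le4\}\subseteq\mathcal P_H$ for some $H$.

Let $\kappa\ge1$ be arbitrary. The number $\zeta$ is not a root of unity, so the powers of $\zeta^r$ are dense in the unit circle and (S) holds for some $M$. Apply Lemma 1 with $\delta=1$, after scaling $\xi$ to norm $4$, and then apply one input $w$. This reduces $\|\xi\|_\infty$ by a factor of at least two in $T+1$ steps, for every sequence of models in $\mathcal I(\kappa)$. The intermediate states are bounded by a constant times the value of $\|\xi\|_\infty$ at the start of the round. Repetition gives uniform exponential decay, so $\kappa^*=\infty$. ∎

## References

[1] P. O. M. Scokaert and D. Q. Mayne, "Min-max feedback model predictive control for constrained linear systems," *IEEE Trans. Autom. Control*, vol. 43, 1998.

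[2] A. Bemporad, F. Borrelli, and M. Morari, "Min-max control of constrained uncertain discrete-time linear systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[3] M. V. Kothare, V. Balakrishnan, and M. Morari, "Robust constrained model predictive control using linear matrix inequalities," *Automatica*, vol. 32, 1996.

[4] W. Langson, I. Chryssochoos, S. V. Raković, and D. Q. Mayne, "Robust model predictive control using tubes," *Automatica*, vol. 40, 2004.

[5] J. Fleming, B. Kouvaritakis, and M. Cannon, "Robust tube MPC for linear systems with multiplicative uncertainty," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[6] M. Bujarbaruah, U. Rosolia, Y. R. Stürz, X. Zhang, and F. Borrelli, "Robust MPC for LPV systems via a novel optimization-based constraint tightening," *Automatica*, vol. 143, 2022.

[7] S. Chen, V. M. Preciado, M. Morari, and N. Matni, "Robust model predictive control with polytopic model uncertainty through system level synthesis," *Automatica*, vol. 162, 2024.

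[8] R. Quartullo, A. Garulli, and M. Leomanni, "Robust model predictive control for linear systems with interval matrix model uncertainty," arXiv:2602.17379, 2026.

[9] S. Poljak and J. Rohn, "Checking robust nonsingularity is NP-hard," *Math. Control Signals Syst.*, vol. 6, 1993.

[10] A. Nemirovskii, "Several NP-hard problems arising in robust stability analysis," *Math. Control Signals Syst.*, vol. 6, 1993.

[11] N. Vlassis and R. Jungers, "Polytopic uncertainty for linear systems: New and old complexity results," arXiv:1310.1930, 2013.

[12] A. Ben-Tal and A. Nemirovski, "On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty," *SIAM J. Optim.*, vol. 12, 2002.

[13] M. Fu, "The real structured singular value is hardly approximable," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[14] F. Blanchini and A. Megretski, "Robust state feedback control of LTV systems: Nonlinear is better than linear," *IEEE Trans. Autom. Control*, vol. 44, 1999.

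[15] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[16] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, 2013.

[17] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, "Approximation limits of linear programs (beyond hierarchies)," *Math. Oper. Res.*, vol. 40, 2015.

[18] P. K. Kothari, R. Meka, and P. Raghavendra, "Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs," in *Proc. STOC*, 2017.

[19] J. R. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," in *Proc. STOC*, 2015.

[20] D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity," *Theor. Comput. Sci.*, vol. 259, 2001.

[21] G. Schoenebeck, "Linear level Lasserre lower bounds for certain k-CSPs," in *Proc. FOCS*, 2008.

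[22] R. V. Kohn and S. Serfaty, "A deterministic-control-based approach to motion by curvature," *Comm. Pure Appl. Math.*, vol. 59, 2006.

[23] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, Plenum, 1972.

[24] A. L. Selman, "P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP," *Math. Syst. Theory*, vol. 13, 1979.
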